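# The Convergence Rates of the Choice-Based Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

The choice-based linear program of Gallego, Iyengar, Phillips and Dubey bounds the optimal revenue of a network that sells specific and flexible products. We determine every exponent with which its error can grow when the horizon and capacities of a fixed instance are scaled by $T$. Demand is Poisson and stationary, and the choice model is arbitrary. The set of exponents is exactly
$$[0,\tfrac18]\cup\{\tfrac14,\tfrac12\}.$$
In every instance the error is $\Theta(T^{1/2})$, $\Theta(T^{1/4})$ or $O(T^{1/8})$, and a sequence of linear programs decides which case holds. Conversely, for every $\beta\in(0,1/8]$ we construct a network with nine legs, one flexible product and two logit segments whose error is $\Theta(T^\beta)$. The exponent can be irrational even when all data are rational. Exponents other than $0$ and $1/2$ require multiple optimal solutions of the linear program, and they cannot occur under a single attraction model.

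## 1 Background and introduction

Gallego, Iyengar, Phillips and Dubey [6] consider a firm that controls demand on a network by choosing which products to offer. Some products are *flexible*: the firm decides at the end of the horizon which of several itineraries the buyer receives. They approximate this problem by a linear program (LP) that allocates selling time to offer sets. Let $\Delta(T)$ be the amount by which the LP overstates the optimal expected revenue when horizon and capacities are proportional to $T$. Their Corollary 2 gives $\Delta(T)=O(T^{2/3})$. We ask how far this rate can be improved, instance by instance.

Two rates are familiar from other work on this LP [11] and on its independent-demand counterpart. Standard arguments, which go back to Gallego and van Ryzin [7], give $O(\sqrt T)$, and degenerate instances attain this order; see Bumpensanti and Wang [4]. Jasin and Kumar [9] obtain $O(1)$ when the LP has a unique nondegenerate optimum. Most recently, Li, Wang and Zhang [10] approximate the optimal revenue to within a constant under the multinomial logit model, without assuming nondegeneracy. Besbes, Kanoria and Kumar [2] find a range of regret exponents against the hindsight optimum, but theirs come from the shape of a continuous reward distribution. To our knowledge, no exponent strictly between $0$ and $1/2$ has been exhibited for the LP error with finitely many products.

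Two effects produce such exponents.

(a) *Repair*: The firm may be able to remove a deviation of size $s$ from its plan by shifting time among offer sets that tie in the LP. This takes time of order $s$ and creates a new deviation of order $\sqrt s$, possibly in another direction. Repetition suggests the exponents $1/2,1/4,1/8,\dots$

(b) *Gambling*: The cost $\sqrt s$ of a repair is concave in $s$. It can therefore pay to let a deviation fluctuate in the hope that it disappears. When the firm has some control over the covariance of these fluctuations, the benefit is a power of $T$ that varies continuously with the data.

In Section 2 we state the model and define the *depth* of an instance. In Section 3 we show that depth one gives $\Theta(T^{1/2})$, depth two gives $\Theta(T^{1/4})$, and any greater depth gives $O(T^{1/8})$. In Section 4 we construct instances of depth three that realize every exponent in $(0,1/8]$. The lower bounds hold for all policies, including those that delay every assignment until the end. Section 5 lists the remaining questions.

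Several ingredients come from elsewhere. The depth is modeled on facial reduction [3], which leads to the exponents $2^{-d}$ in Sturm's error bounds [15]. A correction that leaves noise of order $T^{1/4}$ appears in the discussion in [4] of the policy of Reiman and Wang [13]. Our two logit segments adapt the partition reduction of Rusmevichientong, Shmoys, Tong and Topaloglu [14]. The gambling rule is the planar version of a walk of Peres, Popov and Sousi [12]. Its exponent is the degree of a fundamental solution in the sense of Armstrong, Sirakov and Smart [1], which we compute directly.

## 2 Network model with customer choice

### 2.1 Stochastic control problem

There are $m$ resources, a finite set $N$ of specific products and a finite set $F$ of flexible products. Specific product $i$ consumes $A_i\in\{0,1\}^m$. A booking of flexible product $k$ must be assigned at the end of the horizon to a member of a nonempty set $F_k\subseteq N$. Product $j$ has fare $p_j\ge0$. While $S\subseteq N\cup F$ is offered, product $j$ sells at Poisson rate $\lambda_j(S)$, with $\lambda_j(S)=0$ for $j\notin S$.

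The horizon is a positive integer $T$ and the capacity is $Tc$, where $c>0$ is fixed. A policy chooses the offer set $S_t$ predictably and accepts every resulting request. It is *feasible* if the final assignment respects the capacities almost surely. Let $V(T)$ be the optimal expected revenue.

Throughout, $C$ denotes a constant that depends only on the instance and may change from line to line. The notation $o_P(a_T)$ denotes a quantity whose ratio to $a_T$ tends to zero in probability.

### 2.2 Deterministic control problem

We write the LP of [6] in equality form, with one row for each resource, one for each flexible product and one for time. Put $v_i=(A_i,0,0)$ for $i\in N$, $v_k=(0,e_k,0)$ for $k\in F$, $v_0=(0,0,1)$ and $b=(c,0,1)$. Each column $a$ has a vector $\mu_a$, a revenue $\rho_a$ and a *noise space* $W_a$:

| Column $a$ | $\mu_a$ | $\rho_a$ | $W_a$ |
|---|---|---|---|
| offer set $S$, possibly empty | $v_0+\sum_j\lambda_j(S)v_j$ | $\sum_jp_j\lambda_j(S)$ | $\operatorname{span}\{v_j:\lambda_j(S)>0\}$ |
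| assignment of $k$ to $i\in F_k$ | $v_i-v_k$ | $0$ | $\{0\}$ |
| slack of resource $l$ | $(e_l,0,0)$ | $0$ | $\{0\}$ |

The LP for one unit of time is
$$V^D=\max\Big\{\sum_a\rho_ax_a:\ \sum_ax_a\mu_a=b,\ x\ge0\Big\}.\tag{1}$$
The error is $\Delta(T)=TV^D-V(T)$. The *exponent* of the instance is
$$\limsup_{T\to\infty}\frac{\log(1+\Delta(T))}{\log T}.$$

**Definition 1** *Let $J_1$ be the union of the supports of the optimal solutions of (1). Given $J_k$, put*
$$L_k=\operatorname{span}\{\mu_a:a\in J_k\},\qquad K_k=\{a\in J_k:W_a\subseteq L_k\}.$$
*Let $J_{k+1}$ be the union of the supports of those feasible solutions of (1) that are supported in $K_k$. The depth $d$ is the largest $k$ with $J_k\ne\emptyset$, or $\infty$ if every $J_k$ is nonempty.*

Thus $L_k$ consists of the deviations that the columns in $J_k$ can repair, and $K_k$ consists of the columns whose noise is of this kind.

We use the strict complementarity theorem [8]: a solvable LP in equality form has an optimal dual solution whose reduced costs vanish exactly on the columns used by some optimal primal solution. Let $\psi$ be such a dual solution of (1). Then $\psi'\mu_a-\rho_a$ is zero on $J_1$ and positive elsewhere.

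Fix a feasible policy. Let $\tau_a$ be its total use of column $a$, which is a length of time, a number of assignments or an amount of unsold capacity. Write $\tau(J)=\sum_{a\in J}\tau_a$, and let $J^c$ be the set of all columns outside $J$. Let $N_j(t)$ count the sales of $j$, and define the martingale
$$M(t)=\sum_jv_j\Big(N_j(t)-\int_0^t\lambda_j(S_s)\,ds\Big).$$
Accounting for capacity, bookings and time gives
$$\sum_a\tau_a\mu_a+M(T)=Tb.\tag{2}$$
The *loss* $\ell$ of the policy is $TV^D$ minus its expected revenue. By (2),
$$\ell=\sum_a(\psi'\mu_a-\rho_a)\mathbf E\tau_a,\qquad\text{so}\qquad \mathbf E\,\tau(J_1^c)\le C\ell.\tag{3}$$

## 3 Rate of convergence of the deterministic control problem

**Proposition 1** *If $d=1$, then $\Delta(T)=\Theta(T^{1/2})$. If $d=2$, then $\Delta(T)=\Theta(T^{1/4})$. For every finite $d$, $\Delta(T)=O(T^{2^{-d}})$. If $d=\infty$, then $\Delta(T)=O(1)$.*

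### 3.1 Lower bounds

A *sales martingale* is a process
$$U(t)=\sum_j\int_0^th_j(s)\big(dN_j(s)-\lambda_j(S_s)\,ds\big)$$
whose integrands are predictable vectors with $|h_j|\le C$. Its variance rate is $\sum_j\lambda_j(S_t)|h_j(t)|^2$. Part (i) below is a form of Burkholder's weak-type inequality [5].

**Lemma 1** *Let $U$ be a sales martingale. Let $\Lambda$ be the total time in $[0,T]$ during which its variance rate is at least a fixed positive constant.*

*(i) For $q\ge1$, $\mathbf P(\Lambda\ge q)\le C\,\mathbf E|U(T)|/\sqrt q$.*

*(ii) If $U(T)=o_P(\sqrt T)$ along a sequence of horizons and policies, then $\mathbf E|U(T)|=o(\sqrt T)$ and $\Lambda=o_P(T)$. For scalar $U$ it suffices that $U(T)^+=o_P(\sqrt T)$.*

**Proof**

Let $\sigma$ be the first time that $|U|\ge\sqrt q$, truncated at $T$. Since $|U|$ is a submartingale, $\mathbf P(\sigma<T)\le\mathbf E|U(T)|/\sqrt q$. The part of $\Lambda$ accumulated before $\sigma$ has expectation at most
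$$C\,\mathbf E|U(\sigma)|^2\le C(\sqrt q+C)\,\mathbf E|U(\sigma)|\le C\sqrt q\,\mathbf E|U(T)|.$$
Markov's inequality gives (i).

Since $\mathbf E|U(T)|^2\le CT$, the variables $U(T)/\sqrt T$ are uniformly integrable. This and (i) give (ii). In the scalar case, use $\mathbf E|U(T)|=2\mathbf EU(T)^+$. ∎

**Proof of the lower bounds in Proposition 1**

Let $\Pi_k$ be the orthogonal projection onto $L_k^\perp$. For $k\le d$ we have $b\in L_k$, so (2) gives
$$|\Pi_kM(T)|\le C\tau(J_k^c).\tag{4}$$
Every column in $J_k\setminus K_k$ is an offer set under which $\Pi_kM$ has positive variance rate. Hence (3), (4) and Lemma 1(i) give
$$\mathbf P\big(\tau(K_1^c)\ge q\big)\le C\ell/\sqrt q,\qquad q\ge2.\tag{5}$$
If $d$ is finite, $b$ has positive distance from the cone generated by the columns in $K_d$. Since $\mathbf E|M(T)|^2\le CT$, equation (2) yields an $\eta>0$ such that, uniformly over policies,
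$$\mathbf P\big(\tau(K_d^c)\ge\eta T\big)\to1.\tag{6}$$
For $d=1$, (5) and (6) give $\ell=\Omega(\sqrt T)$.

Let $d=2$, and suppose that $\ell=o(T^{1/4})$ along a sequence of horizons and policies. By (5), $\tau(K_1^c)=o_P(\sqrt T)$. Apply strict complementarity to (1), restricted to $K_1$ and with zero objective. We obtain a vector $w$ with $w'b=0$ such that $w'\mu_a$ is zero on $J_2$ and positive on $K_1\setminus J_2$. By (2),
$$w'M(T)+\sum_{a\in K_1\setminus J_2}\tau_aw'\mu_a=o_P(\sqrt T).$$
The sum is nonnegative, so $(w'M(T))^+=o_P(\sqrt T)$. Lemma 1(ii) gives $w'M(T)=o_P(\sqrt T)$, and the display then gives $\tau(J_2^c)=o_P(\sqrt T)$.

By (4), $\Pi_2M(T)=o_P(\sqrt T)$. A second use of Lemma 1(ii) gives $\tau(J_2\setminus K_2)=o_P(T)$. Thus $\tau(K_2^c)=o_P(T)$, which contradicts (6). ∎

### 3.2 Upper bounds

The policy repeatedly halves the remaining problem, as in the midpoint schedule of [9].

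**Proof of the upper bounds in Proposition 1**

*The schedule.* We ignore capacity at first. To *run* a plan $x\ge0$, offer each set $S$ for time $x_S$ and record the assignment and slack entries on paper. This consumes $\sum_ax_a\mu_a+\xi$, where the noise $\xi$ has mean zero and lies in the sum of the noise spaces of the columns used. A plan of duration $t$ has $\mathbf E|\xi|^4\le C(1+t^2)$.

For each nonempty $J_k$, averaging gives a feasible solution $x^k$ of (1) with support $J_k$. Choose a linear map $\Phi_k:L_k\to\mathbb R^{J_k}$ with $\sum_a(\Phi_k\omega)_a\mu_a=\omega$. For a large constant $\kappa$, we have $\kappa|\omega|x^k+\Phi_k\omega\ge0$ for all $\omega\in L_k$.

Let $d$ be finite, let $L_0$ be the whole space, and put $s_n=2^{-n}T$. At the start of stage $n$, the unconsumed part of $Tb$ has the form
$$R_n=s_nb+\sum_{k=0}^{d-1}\omega_n^k,\qquad\omega_n^k\in L_k,$$
where the deviations $\omega_n^k$ are zero for $n=0$. Stage $n$ runs the $d$ plans
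$$\kappa|\omega_n^k|x^k+\Phi_k\omega_n^k\quad(1\le k<d),\qquad\Big(\frac{s_n}2-\kappa\sum_{k=1}^{d-1}|\omega_n^k|\Big)x^d.$$
The noise $\xi_n^k$ of the $k$-th plan lies in $L_{k-1}$. The form of $R_n$ is therefore preserved, with
$$\omega_{n+1}^0=\omega_n^0-\xi_n^1,\qquad\omega_{n+1}^{k-1}=-\xi_n^k\quad(2\le k\le d).$$

If $d=\infty$, the decreasing sequence $J_k$ stabilizes, so $K_k=J_k$ for some $k$. We then keep a single deviation $\omega_n\in L_k$ and run $(s_n/2)x^k+\Phi_k\omega_n$. The next deviation is minus the noise of this plan.

Let $\bar\omega_n$ be the sum of the norms of the deviations. Stop at the first index $\nu$ with $\bar\omega_\nu>\delta s_\nu$ or $s_\nu<\bar s$. Here $\delta$ is a small constant, $\bar s$ is a large one, and we may assume $T\ge\bar s$. For small $\delta$, every stage $n<\nu$ has nonnegative plans, lasts at most $s_n$, and ends before $T$.

*The final residual.* Set the noise of stages that are not run to zero, and let $\|\cdot\|_4$ be the $L^4$ norm. For finite $d$,
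$$\|\xi_n^d\|_4\le Cs_n^{1/2},\qquad\|\xi_n^k\|_4\le C\big(1+\|\xi_{n-1}^{k+1}\|_4^{1/2}\big)\quad(k<d).$$
Induction gives $\|\xi_n^k\|_4\le Cs_n^{2^{-(d-k+1)}}$. Hence $H=\sum_n|\xi_n^1|$ satisfies $\mathbf EH\le CT^{2^{-d}}$. For $d=\infty$ put $H=0$.

In both cases let $\zeta_n$ be the sum of the norms of the noises in stage $n$. Then $\mathbf E\zeta_n^4\le Cs_n^2$ and $\bar\omega_\nu\le H+\zeta_{\nu-1}$. If $\zeta_{\nu-1}\le\delta s_\nu/2$, the stopping rule implies $s_\nu\le\bar s+2H/\delta$. Therefore
$$s_\nu+\bar\omega_\nu\le C\Big(1+H+\sum_n\zeta_n\mathbf 1\{\zeta_n>\delta s_n/4\}\Big).$$
The $n$-th summand has expectation at most $C/s_n$ and vanishes when $s_n<\bar s$. Consequently,
$$\mathbf E(s_\nu+\bar\omega_\nu)\le C(1+\mathbf EH).\tag{7}$$

*Feasibility and revenue.* Call a state *safe* if its bookings can be accommodated with one unit of every resource to spare. Follow the schedule while the state is safe, and close all products as soon as it is not. This policy is feasible.

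At the start of a stage $n<\nu$, resource coordinate $l$ of $R_n$ is at least $(c_l-\delta)s_n$. The recorded assignments of each flexible product differ from its bookings by at most $\delta s_n$. Round the assignments down, delete any surplus, and assign the other bookings arbitrarily. This uses at most $C(1+\delta s_n)$ additional units, so the state is safe for small $\delta$ and large $\bar s$. Earlier states are then safe too. Closing thus affects only stage $\nu-1$ and costs at most $C\,\mathbf Es_\nu$.

All plans are supported in $J_1$, where $\rho_a=\psi'\mu_a$, and the total noise has mean zero. The full schedule therefore has expected revenue $TV^D-\psi'\mathbf ER_\nu$. By (7), the loss of the policy is at most $C(1+\mathbf EH)$. ∎

### 3.3 Models with only two rates

The next result shows what an example with an intermediate rate must avoid. Case (i) is the class of choice models in [6, Definition 1]. For the multinomial logit model, [10] gives finer information.

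**Corollary 1** *The error is either $O(1)$ or $\Theta(\sqrt T)$ in each of the following cases:*

*(i) $\lambda_j(S)=g_j/(1+\sum_{i\in S}\tilde g_i)$ for $j\in S$, where $g,\tilde g\ge0$;*

*(ii) every specific product uses exactly one resource;*

*(iii) the LP (1) has a unique optimal solution.*

**Proof**

It suffices to show that $J_2\ne\emptyset$ implies $K_1=J_1$, since then $d=\infty$.

(i) The set $K_1$ contains an offer set $S$, so $v_0\in L_1$. Let $S'\in J_1$ sell product $j$. If $j\in S$, then $v_j\in W_S\subseteq L_1$. Suppose $j\notin S$. The reduced cost of an offer set, multiplied by its denominator, is a nonnegative affine function of the set's indicator vector. It vanishes at $S$ and at $S'$, so the coefficient of $j$ is zero and $S\cup\{j\}\in J_1$. The rescaled columns of $S\cup\{j\}$ and $S$ differ by $g_jv_j+\tilde g_jv_0$. Hence $v_j\in L_1$.

(ii) Since $c_l>0$, some column in $J_2$ consumes resource $l$. If it is a slack or an offer set, then $(e_l,0,0)\in L_1$. If it is an assignment of $k$, then $J_2$ also contains a set that sells $k$. Thus $v_k\in L_1$, and again $(e_l,0,0)\in L_1$. So $v_i\in L_1$ for all $i\in N$. A flexible product $k$ sold by a set in $J_1$ has an assignment in $J_1$, which gives $v_k\in L_1$.

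(iii) A feasible solution supported in $K_1$ is optimal, so its support is $J_1$. ∎

## 4 Results for a nine-leg network

For $\varepsilon\in(0,1)$ define
$$\theta=\arctan(1/\varepsilon),\qquad\alpha=2-\frac{\pi}{2\theta}\in(0,1).$$
Note that $\alpha>1/2$ exactly when $\varepsilon<1/\sqrt3$.

**Proposition 2** *For every $\varepsilon\in(0,1)$ other than $1/\sqrt3$, there is an instance with nine legs, one flexible product and two logit segments for which $\Delta(T)=\Theta(T^\beta)$, where*
$$\beta=\min\Big\{\frac18,\ \frac{1-\alpha}4\Big\}=\min\Big\{\frac18,\ \frac{\pi}{8\arctan(1/\varepsilon)}-\frac14\Big\}.$$

The proof occupies Sections 4.1–4.4.

### 4.1 Products and demand

There are four hubs. Each has an inbound and an outbound leg of capacity $T$. The alternatives of the flexible product are the four connections through the hubs, which have no demand of their own. A ninth, *spare* leg has capacity $60T$.

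A *local* product uses a single hub leg. The imbalance of a hub is its inbound sales minus its outbound sales. Write the four imbalances as $I=(X,Y_1,Y_2,Z)$, and put $Y=(Y_1,Y_2)$. A local sale moves $I$ by a signed unit vector, called its *step*. Flexible sales leave $I$ unchanged, however they are assigned.

The local products form nine disjoint groups, with one product for each step listed.

| Group | Steps and relative weights |
|---|---|
| $B$ | $\pm e_X$, each of weight $1$ |
| $G_1$ | $\pm e_1$, each of weight $1$; $\pm e_2$, each of weight $\varepsilon^2$ |
| $G_2$ | $\pm e_2$, each of weight $1$; $\pm e_1$, each of weight $\varepsilon^2$ |
| $P_v$, for $v\in\{\pm e_X\}$ | $v$, of weight $1$; four more steps and weights as in $G_1$ |
| $Q_v$, for $v\in\{\pm e_1,\pm e_2\}$ | $v$ and $\pm e_Z$, each of weight $1$ |

The groups $P_v$ repair $X$ while disturbing $Y$. The groups $Q_v$ repair $Y$ while disturbing $Z$.

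Number the groups $1,\dots,9$ and rescale the weights within group $i$ to have total $\eta_i$. Choose these totals successively so that $\sum_i\eta_i<1/2$ and each single weight in group $i$ exceeds $\sum_{k>i}\eta_k$. The complete list of products with demand is:

| Product | Legs | Fare | Weight |
|---|---|---|---|
| local | one hub leg | $2$ | as above |
| flexible | two hub legs | $3$ | $9$ |
| substitute | spare | $1$ | $9$ |
| padding product of group $i$ | spare | $1$ | $1-\eta_i$ |
| premium | spare | $7/2$ | $0$ in segment 1, $20$ in segment 2 |

Each segment arrives at rate $40/3$ and has no-purchase weight $10$. A customer chooses among the offered products and the no-purchase option in proportion to their weights.

Call an offer set *proper* if it consists of the premium product, one whole group with its padding product, and exactly one of the flexible product and the substitute. Under a proper set, each offered product other than the premium sells at a rate equal to its weight, because $\frac{40}3(\frac1{20}+\frac1{40})=1$. To *use* a group means to offer one of its two proper sets.

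**Lemma 2** *The instance has $V^D=124/3$ and depth three. If $\tau_0$ is the time that a feasible policy spends on improper sets, then*
$$\mathbf E|I(T)|+\mathbf E\tau_0\le C\ell.\tag{8}$$
*Deleting group $B$ and its padding product gives an instance of depth two.*

**Proof**

Define the margin of a product as its fare minus the number of hub legs it uses. The premium product has margin $7/2$, and all others have margin $1$. Let $w$ be the total weight of the offered products other than the premium. Without the premium product, margin accrues at a rate below $80/3$. With it, the rate is
$$\frac{40}3\Big(\frac w{10+w}+\frac{w+70}{30+w}\Big)=\frac{100}3-\frac{20(w-10)^2}{3(10+w)(30+w)}.$$

The local and padding products have total weight $9$. Thus $w=10$ requires exactly one product of weight $9$ and exactly one padding product, say that of group $i$. The local products offered must then have total weight $\eta_i$. A product from an earlier group is too heavy, and all later groups together cannot replace a missing product of group $i$. So the margin rate equals $100/3$ exactly for the proper sets.

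Revenue is margin plus hub seats sold, which gives $V^D\le100/3+8$. Consider any family $\mathcal G$ of groups such that the drifts of $I$ under these groups have a strictly positive combination equal to zero. Mix the groups in those proportions, and open the flexible product for the fraction of time that fills all hub legs. This attains $124/3$. The support $J(\mathcal G)$ of this solution consists of the proper sets of $\mathcal G$, the four assignments and the spare slack.

It follows that the loss of a policy is its expected number of unsold hub seats plus its expected shortfall in margin from $100T/3$. At least $|I(T)|_1$ hub seats remain unsold. This proves (8).

Regard $I$ as a linear map on the space of columns. Its kernel is spanned by the spare-leg vector, the flexible-product vector, the four connection vectors and $v_0$. These lie in the span of $J(\mathcal G)$: use in turn the slack, the difference of a group's two proper sets, the assignments and $b$. The span of $J(\mathcal G)$ is therefore the preimage under $I$ of the span of the drifts.

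Optimal solutions use neither improper sets nor hub slacks. Definition 1 now gives:

| $k$ | Groups in $J_k$ | $L_k$ | Groups in $K_k$ |
|---|---|---|---|
| 1 | all | $Z=0$ | $B,G_i,P_v$ |
| 2 | $B,G_i,P_v$ | $Y=0,\ Z=0$ | $B$ |
| 3 | $B$ | $I=0$ | none |

The depth is three. Without $B$ the same argument applies and $K_2$ contains no offer set, so the depth is two. ∎

### 4.2 A controlled walk in the plane

Put $\mathcal A_1=\partial_{11}+\varepsilon^2\partial_{22}$ and $\mathcal A_2=\varepsilon^2\partial_{11}+\partial_{22}$. Obtain $\mathcal L_i$ from $\mathcal A_i$ by replacing each $\partial_{jj}f(y)$ with $f(y+e_j)+f(y-e_j)-2f(y)$. Up to positive factors, the generator of $Y$ is $\mathcal L_i$ under $G_i$ and $\mathcal L_1$ under $P_v$.

**Lemma 3** *There are a radius $r_0$ and functions $f^-,f^+$ on $\mathbb Z^2$, each bounded above and below by positive multiples of $1+|y|^\alpha$, such that:*

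*(i) $\mathcal L_1f^-\ge0$ and $\mathcal L_2f^-\ge0$ everywhere;*

*(ii) $\mathcal L_if^+(y)\le0$ whenever $|y|>r_0$ and $|y_i|=\max\{|y_1|,|y_2|\}$.*

**Proof**

On the wedge $|y_2|\le y_1$, write $y_1+\mathrm iy_2/\varepsilon=re^{\mathrm i\phi}$ with $|\phi|\le\theta$, and define $u=r^\alpha\cos\alpha\phi$. This function is homogeneous of degree $\alpha$ and positive away from the origin. Its derivatives satisfy
$$u_1=\alpha r^{\alpha-1}\cos\big((1-\alpha)\phi\big),\qquad u_2=\frac\alpha\varepsilon r^{\alpha-1}\sin\big((1-\alpha)\phi\big),$$
$$u_{11}=-\varepsilon^2u_{22}=-\alpha(1-\alpha)r^{\alpha-2}\cos\big((2-\alpha)\phi\big).$$
Since $(2-\alpha)\theta=\pi/2$, we have $u_{11}\le0$ on the wedge. Hence $\mathcal A_1u=0$ and $\mathcal A_2u=(\varepsilon^2-\varepsilon^{-2})u_{11}\ge0$ there.

On the diagonal $\phi=\theta$ we have $u_{11}=u_{22}=0$. Also $u_1=u_2$, because $(1-\alpha)\theta=\pi/2-\theta$ and $\tan\theta=1/\varepsilon$. Extend $u$ to the plane by the symmetries of the square. Gradients and Hessians match across the diagonals, so $u$ is $C^2$ away from the origin. By piecewise smoothness and homogeneity, its Hessian has Lipschitz constant $O(|y|^{\alpha-3})$ near $y$. Moreover, $\mathcal A_iu\ge0$, with equality when $|y_i|$ is the larger of $|y_1|,|y_2|$.

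Taylor's theorem gives, for large $|y|$,
$$\mathcal L_i(u\pm\sqrt u)=\Big(1\pm\frac1{2\sqrt u}\Big)\mathcal A_iu\mp\frac{\Gamma_i}{4u^{3/2}}+O(|y|^{\alpha-3}),$$
where $\Gamma_1=u_1^2+\varepsilon^2u_2^2$ and $\Gamma_2=\varepsilon^2u_1^2+u_2^2$. Euler's identity gives $|\nabla u|\ge\alpha u/|y|$. Thus $\Gamma_i/u^{3/2}=\Omega(|y|^{\alpha/2-2})$, which dominates the remainder.

For large $r_0$, the function $f^+=1+u+\sqrt u$ therefore satisfies (ii), and $\mathcal L_i(u-\sqrt u)\ge0$ for $|y|>r_0$. Let $f^-$ be the maximum of $u-\sqrt u$ and the constant $1+\max_{|y|\le r_0}u$. Where the constant is the larger term, $f^-$ is at its minimum and (i) holds. Elsewhere $|y|>r_0$ and $\mathcal L_if^-\ge\mathcal L_i(u-\sqrt u)\ge0$. ∎

### 4.3 A lower bound for every policy

**Proof of the lower bound in Proposition 2**

For each $T$ take a feasible policy with $\ell\le\Delta(T)+1$. Proposition 1 and Lemma 2 give $\ell=O(T^{1/8})$. Let $\tau_B$, $\tau_{GP}$ and $\tau_Q$ be the times spent using the indicated kinds of group. Let $\hat Y(t)$ be the sum of the $Y$-steps made while a group $G_i$ or $P_v$ is used. Then $\hat Y$ is a sales martingale and $f^-(\hat Y)$ is a submartingale. We bound
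$$\bar f=\mathbf Ef^-(\hat Y(T))$$
from both sides.

The total sales rate is below $30$. So if $n$ sales occur in a predictable set of times of total length $\tau$, then
$$\mathbf P(n\ge q)\le\mathbf P(\tau\ge q/60)+2/q.\tag{9}$$
To see this, stop the count when the length reaches $q/60$ and apply Chebyshev's inequality.

*Step 1: a tail bound.* The coordinate $Z$ has no drift under proper sets. By (8), its compensated version $U$ satisfies $\mathbf E|U(T)|\le C\ell$. The variance rate of $U$ is positive under each $Q_v$. Lemma 1(i) and (8) give
$$\mathbf P(\tau_Q+\tau_0\ge q)\le C(1+\ell)/\sqrt q,\qquad q>0,\tag{10}$$
where the bound is trivial for small $q$. The distance between $\hat Y(T)$ and $Y(T)$ is at most the number of sales during the time $\tau_Q+\tau_0$. Hence (8)–(10) imply
$$\mathbf P(|\hat Y(T)|\ge q)\le C(1+\ell)/\sqrt q,\qquad q>0.\tag{11}$$

*Step 2: $\hat Y$ must move.* There is an $\eta>0$ with $\mathbf P(\tau_{GP}\ge\eta\sqrt T)\ge\eta$ for all large $T$. Otherwise $\tau_{GP}=o_P(\sqrt T)$ along a subsequence, and (10) gives $T-\tau_B=o_P(\sqrt T)$. By (8) and (9), the sum of the $X$-steps made under $B$ is then $o_P(\sqrt T)$. This sum is a sales martingale, so Lemma 1(ii) gives $\tau_B=o_P(T)$, a contradiction.

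Let $\sigma$ be the first time that $|\hat Y|\ge\delta T^{1/4}$, truncated at $T$. The part of $\tau_{GP}$ accumulated before $\sigma$ has expectation at most $C\,\mathbf E|\hat Y(\sigma)|^2\le C(\delta T^{1/4}+1)^2$. For small $\delta$ and large $T$, Markov's inequality shows that the level $\delta T^{1/4}$ is reached with probability at least $\eta/2$. Therefore
$$\bar f\ge\mathbf Ef^-(\hat Y(\sigma))=\Omega(T^{\alpha/4}).\tag{12}$$

*Step 3: comparison.* If $\alpha<1/2$, integrating (11) gives $\bar f\le C(1+\ell)^{2\alpha}$. With (12), this yields $\ell=\Omega(T^{1/8})$.

Let $\alpha>1/2$, and let $\mathcal E$ be the event that $|\hat Y|$ reaches $\sqrt T$ by time $T$. Doob's inequality for $f^-(\hat Y)$ gives $\mathbf P(\mathcal E)\le C\bar fT^{-\alpha/2}$. Conditioning at the hitting time gives $\mathbf E[|\hat Y(T)|^2;\mathcal E]\le CT\,\mathbf P(\mathcal E)$. For $\kappa\ge1$ it follows that
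$$\mathbf E\big[|\hat Y(T)|^\alpha;\ |\hat Y(T)|>\kappa\sqrt T\big]\le C\kappa^{\alpha-2}\bar f.$$
Fix $\kappa$ so large that this tail contributes at most $\bar f/2$ to $\bar f$. Then (11) gives
$$\bar f\le C+C(1+\ell)\int_0^{\kappa\sqrt T}q^{\alpha-3/2}\,dq\le C(1+\ell)T^{\alpha/2-1/4}.$$
With (12), this yields $\ell=\Omega(T^{(1-\alpha)/4})$. ∎

### 4.4 A policy that attains the bound

**Proof of the upper bound in Proposition 2**

For $\alpha<1/2$ the bound follows from Proposition 1 and Lemma 2. Let $\alpha>1/2$, so that $\beta=(1-\alpha)/4$. We use only proper sets and ignore capacity until the last step.

*Step 1: choosing the group.* The policy runs in cycles, each starting with $X=0$ and $Y=0$. Let $t$ be the time remaining at the start of a cycle. If $t<1$, use $B$ until the end. Otherwise run four phases:

1. Use $B$ for time $t/4$.
2. Use the group $P_v$ that points toward $X=0$, until $X=0$.
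3. At each moment use a group $G_i$ for which $|Y_i|$ is largest. Stop when $|Y|\le r_0$, or $|Y|\ge\sqrt t$, or the phase has lasted $t/4$. Call the final position $Y^*$.
4. Use the groups $Q_v$ to bring $Y$ to zero along a shortest lattice path.

Condition on the start of a cycle and let the cycle run to completion, even if it passes $T$. Let $t_2,t_3,t_4$ be the durations of the last three phases.

After phase 1, $\mathbf EX^2\le Ct$. Since $t_2$ is a sum of $|X|$ exponential variables, $\mathbf Et_2^2\le Ct$. After phase 2 we thus have $\mathbf E|Y|^2\le C\,\mathbf Et_2\le C\sqrt t$. During phase 3, $f^+(Y)$ is a supermartingale, so
$$\mathbf E|Y^*|^\alpha\le Ct^{\alpha/4}.$$
The event $\{t_3>0\}$ is known at the start of phase 3, and on it $|Y^*|\le\sqrt t+1$. Hence
$$\mathbf Et_3\le C\,\mathbf E[|Y^*|^2;\ t_3>0]\le Ct^{1-\alpha/2}\,\mathbf E|Y^*|^\alpha\le Ct^{1-\alpha/4}.$$
In particular, $\mathbf P(t_3=t/4)\le Ct^{-\alpha/4}$. Because $\alpha>1/2$, the stopping rule implies
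$$|Y^*|^{1/2}\le r_0^{1/2}+t^{1/4}\mathbf 1\{t_3=t/4\}+t^{1/4-\alpha/2}|Y^*|^\alpha.$$
Thus $\mathbf E|Y^*|^{1/2}\le Ct^\beta$. Given $Y^*$, the change in $Z$ during phase 4 has second moment at most $C|Y^*|$. Its expected absolute value is therefore at most $Ct^\beta$.

We also have $\mathbf Et_4^2\le C(1+\mathbf E|Y^*|^2)\le Ct$. The cycle overruns $T$ only if $t_2+t_4>t/2$, which has probability at most $C/t$. In that case $I$ changes before $T$ by at most the number $n$ of remaining arrivals. This number is Poisson with mean $80t/3$, so
$$\mathbf E[n;\ \text{overrun}]\le60t\,\mathbf P(\text{overrun})+\mathbf E(n-60t)^+\le C.$$
After $k$ cycles the remaining time is at most $(3/4)^kT$. Summing over the cycles gives
$$\mathbf E|I(T)|\le CT^\beta.\tag{13}$$

*Step 2: filling the hubs.* Assign each flexible booking when it is sold. At time $s$, let $D_h(s)$ be the smaller of the two remaining capacities at hub $h$, minus $T-s$. If $\max_hD_h>0$, offer the flexible product and route its sales through a hub with largest $D_h$. Otherwise offer the substitute. This choice does not affect the law of $I$.

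Each $D_h$ starts at zero, rises at rate $1$, and jumps down by one at some rate $\gamma_h$. For the selected hub, $\gamma_h\in[9,10]$. For every other hub, $\gamma_h\le1/2$. For small $\delta$, the drift of $\Psi=\sum_h\cosh\delta D_h$ is therefore at most
$$\delta\sum_h(1-\gamma_h)\sinh\delta D_h+C\delta^2\Psi\le-\frac\delta2\sum_h|\sinh\delta D_h|+C\delta^2\Psi\le C-\frac\delta4\Psi.$$
In the first inequality, the selected hub outweighs the at most three other hubs with $D_h>0$. It follows that $\mathbf E\Psi(s)\le C$ for all $s\le T$.

At time $T$, the remaining hub capacity, counted with sign, is $|I(T)|_1+2\sum_hD_h(T)$. Margin accrues at expected rate $100/3$ throughout. By (13), the expected revenue is at least $TV^D-CT^\beta$.

*Step 3: feasibility.* Close all products when any leg sells out. Hub $h$ has a sold-out leg by time $s$ only if $D_h(s)\le-(T-s)$, which has probability at most $Ce^{-\delta(T-s)}$. The spare leg sells out with probability $O(1/T)$. The expected time spent closed is thus bounded, and so is its cost. ∎

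### 4.5 The set of exponents

**Corollary 2** *The exponents of the instances of Section 2 form exactly the set $[0,1/8]\cup\{1/4,1/2\}$. Every positive $\beta$ in this set is attained by an instance with $\Delta(T)=\Theta(T^\beta)$.*

**Proof**

Proposition 1 excludes all other values. As $\varepsilon$ ranges over $(0,1/\sqrt3)$, the exponent in Proposition 2 ranges over $(0,1/8)$. Any $\varepsilon\in(1/\sqrt3,1)$ gives $1/8$. The instance of depth two in Lemma 2 gives $1/4$. Finally, a single product with positive fare and unit demand rate on a single leg has depth one if $c=1$ and infinite depth if $c=2$. These give $1/2$ and $0$. ∎

For example, $\varepsilon=1/2$ allows all data to be rational and gives the irrational exponent
$$\beta=\frac{\pi}{8\arctan2}-\frac14\approx0.1047.$$

## 5 Conclusion and extensions

The rate $T^{2/3}$ of [6] improves to exactly $T^{1/2}$ at depth one and exactly $T^{1/4}$ at depth two. At depth three, the depth no longer determines the rate. The instances of Proposition 2 have the same network, fares, capacities, LP value and optimal offer sets, yet their exponents fill $(0,1/8]$.

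These results concern a fixed instance as $T$ grows, and we have not tried to make the constants small. By Corollary 1, the intermediate rates depend on exact ties in the LP.

Several questions remain. At $\varepsilon=1/\sqrt3$ we have the bound $O(T^{1/8})$ but have not determined the exact order. We do not know whether the upper limit defining the exponent is always a limit, or which unbounded errors are possible with exponent zero. It would also be useful to compute the exponent of a general instance of depth three or more. Lemma 3 suggests that this will require the scaling exponents of [1] in addition to linear programming.
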